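# A SHORT PROOF OF THE HE–XU THEOREM ON STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$ be boundedly Lipschitzian and $\eta$-strongly monotone. He and Xu proved that the variational inequality $VI(C,F)$ has exactly one solution, lying within $\|Fu\|/\eta$ of each $u\in C$. We give a short, self-contained proof, in which the solution is the limit of a minimizing sequence of one explicit convex function. The proof uses no fixed point theorem, weak compactness, truncation of $C$ or stepsize. The Lipschitz condition enters only through the continuity of $F$ on line segments.

**Key Words and Phrases:** Variational inequality, strongly monotone, boundedly Lipschitzian, Fitzpatrick function, minimizing sequence, Hilbert space.

**2020 Mathematics Subject Classification:** 47J20, 47H05, 49J40.

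## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F$ maps $C$ into $H$. The associated variational inequality, which goes back to Stampacchia [11], asks for a point $x^*$ such that

$$VI(C,F):\qquad x^*\in C,\quad \langle Fx^*,x-x^*\rangle\ge 0,\quad \forall\,x\in C. \tag{1.1}$$

The operator $F$ is *boundedly Lipschitzian* if its restriction to every bounded subset of $C$ is Lipschitzian. It is *$\eta$-strongly monotone*, where $\eta>0$, if

$$\langle Fx-Fz,x-z\rangle\ge\eta\|x-z\|^2,\quad\forall\,x,z\in C. \tag{1.2}$$

Under these two assumptions, He and Xu [7, Theorem 2.1] showed that (1.1) is uniquely solvable and estimated the solution. They apply Banach's contraction principle on a bounded part of $C$, apply it again on a larger part containing a given test point, and identify the two solutions.

The shortest earlier argument we know applies Banach's principle once, on an invariant ball. It is given for $C=H$ by Bach, ter Elst and Rehberg [1, Theorem 4.1], and it carries over to general $C$ on inserting the metric projection $P_C$. A similar invariance estimate occurs in the proof of [7, Theorem 4.2]. One chooses a radius, a Lipschitz constant and a stepsize $\lambda$ that fit together, rewrites (1.1) as a fixed point problem, and proves that $P_C(I-\lambda F)$ is contractive on the ball and maps it into itself. The theorem also follows from the general theory of Browder [3] and Hartman and Stampacchia [6], which needs less continuity but rests on a finite-dimensional existence theorem and weak compactness.

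Our purpose is to dispense with these steps. The only existence argument we use is the one already needed to define $P_C$, namely that a minimizing sequence is Cauchy. Strong monotonicity is used once, in expanding a square. This yields a single inequality, from which existence, uniqueness and the estimate are all read off.

The idea of solving a monotone problem by minimizing a Fitzpatrick function [5] plus a quadratic term is taken from the proof of Minty's theorem by Simons and Zălinescu [10]. Borwein [2] develops this convex-analytic approach further, and Nesterov and Scrimali [9] use a strongly convex merit function for algorithms. What we add is a choice of function for which neither maximal monotonicity nor any duality or subdifferential theorem is needed (see Remark 2.3). The passage to the limit along a segment is Minty's classical device [8].

We begin with the standard minimizing sequence argument.

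**Lemma 1.1.** *Let $f:H\to[0,\infty]$ be such that $m:=\inf f<\infty$ and $f-\|\cdot\|^2$ is convex. Then every sequence $\{c_n\}$ with $f(c_n)\to m$ converges, and its limit $p$ satisfies*

$$m+\|c-p\|^2\le f(c),\quad\forall\,c\in H. \tag{1.3}$$

*Proof.* Let $a,c\in H$ and $0<t<1$. Since $(1-t)\|a\|^2+t\|c\|^2-\|(1-t)a+tc\|^2=t(1-t)\|a-c\|^2$, convexity gives

$$m+t(1-t)\|a-c\|^2\le(1-t)f(a)+tf(c).$$

Taking $t=1/2$, $a=c_n$ and $c=c_k$ shows that $\{c_n\}$ is Cauchy. Taking $a=c_n$ and letting $n\to\infty$ gives $m+(1-t)\|p-c\|^2\le f(c)$. Now let $t\to0$. $\square$

The metric projection is a special case.

**Lemma 1.2.** *For each $c\in H$ there is a point $P_Cc\in C$ such that*

$$\|c-P_Cc\|^2+\|x-P_Cc\|^2\le\|x-c\|^2,\quad\forall\,x\in C. \tag{1.4}$$

*Proof.* Apply Lemma 1.1, with a minimizing sequence in $C$, to the function equal to $\|\cdot-c\|^2$ on $C$ and to $\infty$ elsewhere. $\square$

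## 2. Existence and Uniqueness

Line segments are bounded, so a boundedly Lipschitzian operator is continuous on every line segment in $C$. The following statement therefore contains [7, Theorem 2.1].

**Theorem 2.1.** *Assume that $F:C\to H$ is $\eta$-strongly monotone and continuous on every line segment in $C$. Then $VI(C,F)$ has a unique solution $x^*$, and*

$$\|x^*-u\|\le\frac1\eta\|Fu\|,\quad\forall\,u\in C. \tag{2.1}$$

*Proof.* Replacing $F$ by $F/\eta$, we may assume that $\eta=1$. Define

$$f(c)=\inf_{y\in C}\ \sup_{x\in C}\ \big\{\|x-c\|^2+\langle Fx,y-x\rangle\big\},\quad c\in H. \tag{2.2}$$

The choice $x=y$ shows that $f\ge0$. After $\|c\|^2$ is subtracted, the expression in braces is affine in $(y,c)$. Taking the supremum over $x$, and then the infimum over the convex set $C$, preserves convexity. Hence $f-\|\cdot\|^2$ is convex.

For $x,z\in C$, strong monotonicity gives

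$$\|x-z+\tfrac12Fz\|^2+\langle Fx,z-x\rangle=\|\tfrac12Fz\|^2+\|x-z\|^2-\langle Fx-Fz,x-z\rangle\le\|\tfrac12Fz\|^2 .$$

The choice $y=z$ in (2.2) therefore shows that $f(z-\tfrac12Fz)\le\|\tfrac12Fz\|^2$. In particular, $\inf f<\infty$.

By (1.4), $f(P_Cc)\le f(c)$ for all $c$, so $f$ has a minimizing sequence in $C$. By Lemma 1.1, this sequence converges to a point $x^*\in C$ such that

$$\|z-\tfrac12Fz-x^*\|^2\le f(z-\tfrac12Fz)\le\|\tfrac12Fz\|^2,\quad\forall\,z\in C.$$

Expanding the left side, we obtain

$$\|z-x^*\|^2\le\langle Fz,z-x^*\rangle,\quad\forall\,z\in C. \tag{2.3}$$

All three assertions follow from (2.3).

- Given $x\in C$, take $z=x^*+t(x-x^*)$ with $0<t\le1$. Then $\langle Fz,x-x^*\rangle\ge0$, and letting $t\to0$ gives (1.1).
- If $z$ is any solution of (1.1), the right side of (2.3) is nonpositive, so $z=x^*$.
- Taking $z=u$ and applying the Cauchy–Schwarz inequality gives (2.1). $\square$

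**Remark 2.2.** The proof is what is offered here. The weaker continuity assumption is already covered by the classical theory [3, 6]. Continuity is not used in deriving (2.3), and that inequality is a form of the extension results of Minty [8] and Debrunner and Flor [4]. Continuity cannot be omitted from the last step. Indeed, let $C=H=\mathbb R$, with $Fx=x+1$ for $x\ge0$ and $Fx=x-1$ for $x<0$. Then (2.3) holds with $x^*=0$, but (1.1) has no solution.

**Remark 2.3.** For $F=0$ and bounded $C$, formula (2.2) gives the squared radius of the smallest ball about $c$ containing $C$. Thus the proof follows the familiar construction of the Chebyshev centre.

To see the link with [10], let $\eta=1$ and let

$$\varphi(y,v)=\sup_{x\in C}\{\langle Fx-x,y-x\rangle+\langle x,v\rangle\}$$

be the Fitzpatrick function of $F-I$. Then $f(c)=\|c\|^2+\inf_{y\in C}\varphi(y,y-2c)$. In [10], the lower bound for the function being minimized comes from maximal monotonicity. To use that result for (1.1), one must first prove that the sum of $F-I$ and the normal cone operator of $C$ is maximal monotone. In (2.2), the variable $y$ ranges over the same set as $x$, and the lower bound is just the substitution $x=y$. No minimizing $y$ is required, which is why completeness suffices.

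## 3. Iterative algorithms

The Lipschitz constant becomes useful when the solution is to be computed. For completeness, we derive the convergence of the projection methods in [7, Section 3] from Theorem 2.1. The estimate below is the usual one and is also used there. We do not treat the hybrid method of [7, Section 4].

Let $F$ be boundedly Lipschitzian and $\eta$-strongly monotone. Fix $u\in C$ and $r\ge\|Fu\|/\eta$, put $C_r=\{x\in C:\|x-u\|\le r\}$, and let $\kappa>0$ be a Lipschitz constant of $F$ on $C_r$.

**Theorem 3.1.** *In this setting, let $\lambda_n>0$ and $\gamma_n=\lambda_n(2\eta-\lambda_n\kappa^2)$, and assume that $\gamma_0+\dots+\gamma_n\to+\infty$. Then for every $x_0\in C_r$, the sequence*

$$x_{n+1}=P_{C_r}(x_n-\lambda_nFx_n),\quad n\ge0, \tag{3.1}$$

*converges strongly to the solution $x^*$ of $VI(C,F)$.*

*Proof.* By (2.1), $x^*\in C_r$. Expanding (1.4) for the set $C_r$, with $x=x^*$, gives

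$$\langle x_n-\lambda_nFx_n-x_{n+1},\,x_{n+1}-x^*\rangle\ge0.$$

Add $\lambda_n\langle Fx^*,x_{n+1}-x^*\rangle\ge0$ and apply the Cauchy–Schwarz inequality. It follows that

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*-\lambda_n(Fx_n-Fx^*)\|^2\le(1-\gamma_n)\|x_n-x^*\|^2\le e^{-\gamma_n}\|x_n-x^*\|^2.$$

Hence $\|x_{n+1}-x^*\|^2\le e^{-(\gamma_0+\dots+\gamma_n)}\|x_0-x^*\|^2\to0$. $\square$

For positive stepsizes, each of the conditions in [7, Theorems 3.1–3.3] implies the assumption on $\{\gamma_n\}$.
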